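# A quadratic lower bound for reformulations of the order statistic uncertainty set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang & Gupta (2023) reformulate a robust constraint with the order statistic uncertainty set and $n$ uncertain coefficients using $n^2+O(n)$ linear inequalities. When the marginal distributions are identical, sorting networks reduce this number to $O(n\log n)$. We show that in the worst case only a constant factor can be saved. For any strictly increasing quantile levels, we construct marginals, arbitrarily close to a common distribution, for which every linear, second-order cone or semidefinite reformulation has total cone dimension at least $(n+1)(n-3)/8$. If at most $r$ marginals differ from a common one, we prove that the smallest linear reformulation has worst-case size $\Theta(nr+n\log n)$. Finally, for an explicit instance the bound remains quadratic under a relative error of $(n+1)^{-6}$, whereas a relative error $\delta\in(0,1]$ is always attainable with $O(\delta^{-1}n\log n)$ inequalities.

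**Keywords:** Robust optimization; Order statistics; Extended formulations; Conic optimization

## 1. Introduction

A robust constraint represents one inequality for every scenario in an uncertainty set. Before it can be passed to a solver, it is usually rewritten as a finite system with auxiliary variables. The size of that system is part of the cost of choosing the uncertainty set, and it is paid for every uncertain constraint in the model.

The order statistic uncertainty set of Zhang & Gupta (2023) describes each random variable by its own quantiles. Its reformulation comes from the assignment problem and has quadratic size, while the budget uncertainty set of Bertsimas & Sim (2004) needs only linear size. We study whether a different reformulation can remove this extra cost.

### 1.1. The robust optimization model

Consider a constraint with $n$ independent coefficients $A_j$, each symmetric on $[a_j-\hat a_j,a_j+\hat a_j]$. Let $Z_j=|A_j-a_j|/\hat a_j$. We assume that the distribution function $F_j$ of $Z_j$ is continuous and strictly increasing on $[0,1]$, and we call it the $j$th *marginal*.

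Fix levels $0<Q_1<\dots<Q_n<1$. The order statistic uncertainty set contains the vectors $\mathbf Z$ for which the $k$th smallest of $F_1(Z_1),\dots,F_n(Z_n)$ is at most $Q_k$, for every $k$. The calibration used by Zhang and Gupta takes $Q_k$ to be the $(1-\varepsilon)$-quantile of $\mathrm{Beta}(k,n+1-k)$. These levels are strictly increasing for every $\varepsilon\in(0,1)$.

Let $q_{jk}=F_j^{-1}(Q_k)$. By Proposition 2.3 of Zhang & Gupta (2023), the robust constraint is

$$\sum_j a_jx_j+\beta_q(\hat a_1|x_1|,\dots,\hat a_n|x_n|)\le b,\qquad \beta_q(\mathbf y)=\max_{\pi}\sum_j y_j\,q_{j,\pi(j)}. \tag{1}$$

Here $\pi$ ranges over all permutations, and we call $\pi(j)$ the *rank* of variable $j$. We use the notation $\beta_q$ for any nonnegative matrix $q$ with nondecreasing rows. By duality, $\beta_q(\mathbf y)\le t$ holds if and only if there are $\boldsymbol\theta,\boldsymbol\phi$ with

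$$\sum_j\theta_j+\sum_k\phi_k\le t,\qquad \theta_j+\phi_k\ge y_jq_{jk},\quad\forall j,k. \tag{2}$$

This gives the linear program in their Theorem 2.4, which has $n^2+O(n)$ inequalities per robust constraint.

Our upper bounds concern the epigraph $\{(\mathbf y,t):\mathbf y\ge0,\ \beta_q(\mathbf y)\le t\}$, so they apply to every constraint (1). Our lower bounds hold already for the polytope

$$X(q)=\{\mathbf x\in\mathbb R^n_+:\beta_q(\mathbf x)\le1\},$$

which is the feasible set of (1) when $\mathbf x\ge 0$, $a_j=0$ and $\hat a_j=b=1$.

### 1.2. Known reformulations and lower bounds

Table 1 compares the known bounds with ours.

**Table 1.** Worst-case sizes of exact reformulations.

| Uncertainty set | Upper bound | Lower bound | Source |
|---|---|---|---|
| Budget | $O(n)$ | | Bertsimas & Sim (2004) |
| Order statistic, identical marginals | $O(n\log n)$ | $\Omega(n\log n)$, linear | Goemans (2015) |
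| Order statistic, general | $n^2+O(n)$ | | Zhang & Gupta (2023) |
| Order statistic, general | | $(n+1)(n-3)/8$, conic | Theorem 2.3 |
| Order statistic, at most $r$ exceptional marginals | $O(nr+n\log n)$ | $\Omega(nr+n\log n)$, linear | Theorem 3.2 |

The assignment polytope itself needs $n^2$ inequalities for $n\ge4$ (Fiorini et al., 2013). This does not settle our question, because (1) involves only an $n$-dimensional projection of that polytope. With identical marginals, $\beta_q$ is an ordered weighted average (see Chassein & Goerigk, 2015) and the projection is a permutahedron. Symmetric formulations of the permutahedron have quadratic size (Pashkovich, 2014), but Goemans (2015) showed that unrestricted linear formulations have optimal size $\Theta(n\log n)$. To our knowledge, the bound inherited from this special case was the best lower bound available for the order statistic set.

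Our proof belongs to the factorization framework of Yannakakis (1991), extended to cones by Gouveia et al. (2013) and to approximations by Braun et al. (2015). It uses a *fooling set*, that is, a square matrix $S$ of constraint slacks with positive diagonal and $S_{de}S_{ed}=0$ for $d\ne e$. For an $n$-dimensional polytope, the order of such a matrix is at most $(n+1)^2$ (Dietzfelbinger et al., 1996; Fiorini et al., 2013). Friesen et al. (2015) constructed signed matrices with this zero pattern whose order is quadratic in their rank. We need a nonnegative matrix that occurs in the specific polytope $X(q)$.

### 1.3. The trade-off between geometric flexibility and size

The order statistic set can give each variable a different shape, and this prevents a formulation from simply sorting the variables. To measure the resulting cost, we allow any description of the form

$$Y=\{\mathbf x:\exists\,\mathbf w\text{ such that }E(\mathbf x,\mathbf w)=0,\ L(\mathbf x,\mathbf w)\in K_1\times\dots\times K_p\}, \tag{3}$$

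where $E$ and $L$ are affine. We call (3) a *conic formulation* if each $K_i$ is $\mathbb R_+$, a second-order cone, or a cone of real positive semidefinite matrices. It is a *linear formulation* if each $K_i$ is $\mathbb R_+$.

The *size* of the formulation is $\sum_i\dim K_i$. Thus a linear inequality counts $1$, and a matrix inequality of order $s$ counts $s(s+1)/2$. Equations and auxiliary variables are not counted. The formulation may depend on $q$ in any way.

### 1.4. Our contribution

Can system (2) be replaced by one of subquadratic size, perhaps with nonlinear cones? Does it help if the marginals are nearly identical, or if most of them are identical? What changes if a small error is allowed? We obtain the following answers.

1. For all strictly increasing levels, there are marginals arbitrarily close to a common distribution for which every conic formulation has size at least $(n+1)(n-3)/8$. In the worst case, the linear program of Zhang and Gupta is therefore optimal within a factor of $8+o(1)$.
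2. If at most $r$ marginals differ from a common one, the worst-case size of the smallest linear formulation is $\Theta(nr+n\log n)$. This gives the whole transition from Goemans' bound to the quadratic bound.
3. For an explicit instance, the quadratic bound survives inverse-polynomial errors in the feasible set or in the quantiles. Errors much larger than $(\log n)/n$ always permit subquadratic size.

Section 2 constructs the marginals and states the main lower bound. Section 3 treats the case of few exceptional marginals. Section 4 considers approximations and estimated quantiles, and Section 5 concludes. Proofs are collected in the appendices.

## 2. The quadratic lower bound

In this section, we construct quadratically many pairs of feasible points and valid inequalities. We then show that each pair requires one dimension of the cone.

### 2.1. Motivation: two crossing lines

Suppose first that $q_{jk}=g_k$ for all $j$. In (2), variable $j$ defines a line $g\mapsto y_jg-\theta_j$, which must pass below all the points $(g_k,\phi_k)$. Consider a flat line and a steep line that cross at $g_w$, and let $\phi$ be their upper envelope. A variable on the flat line has positive slack at ranks above $w$. A variable on the steep line has positive slack at ranks below $w$.

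Now take $m$ *test variables*, and put one of them, say $u$, on the steep line and the others on the flat line. Moving test variable $u'$ to rank $v'$ creates slack on one side of $w$ if $u'=u$, and on the opposite side if $u'\ne u$. This reversal produces a fooling set indexed by pairs of a test variable and a rank.

With identical marginals the argument fails, because a variable can be placed without slack only where its line touches the envelope. We therefore raise one quantile of each test variable. This gives it a private rank at which it can wait, whichever line it is on. A *companion variable* fills that rank when the test variable leaves.

### 2.2. The marginals and their slack matrix

Let $F$ be any continuous, strictly increasing distribution function on $[0,1]$. Set $g_k=F^{-1}(Q_k)$, $g_0=0$ and $g_{n+1}=1$. Fix $m\ge1$ with $n\ge2m+2$, and choose

$$0<\eta<\tfrac12\min_{0\le k\le n}(g_{k+1}-g_k). \tag{4}$$

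Define $q_{jk}=g_k$, except for the entries

$$q_{u,u}=g_u+\eta,\qquad q_{u,m+u}=g_{m+u}+2\eta,\qquad q_{m+u,m+u}=g_{m+u}+\eta,\qquad u=1,\dots,m. \tag{5}$$

Variable $m+u$ is a test variable, and variable $u$ is its companion.

By (4), every row of $q$ is strictly increasing and lies in $(0,1)$. Let $\psi_j$ be the increasing piecewise linear bijection of $[0,1]$ that interpolates $\psi_j(g_k)=q_{jk}$. The marginal $F_j=F\circ\psi_j^{-1}$ has the quantiles $q_{jk}$. Moreover, $F_j=F$ for $j>2m$, and $\sup|F_j^{-1}-F^{-1}|\le2\eta$ for all $j$.

Let

$$I=\{1,\dots,m\}\times\{2m+1,\dots,n-1\},\qquad N=|I|=m(n-2m-1).$$

For $(u,v)\in I$, let $\pi^{(u,v)}$ be the permutation

$$u\mapsto m+u,\qquad m+u\mapsto v,\qquad 2m+1\mapsto u,\qquad j\mapsto j-1\quad(2m+1<j\le v), \tag{6}$$

with all other indices fixed. Next, choose $\sigma$ such that

$$0<\sigma\le\eta,\qquad \sigma\,(g_u-g_1+\eta)\le\eta\,(g_{m+u}-g_u+\eta),\quad u=1,\dots,m. \tag{7}$$

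Every sufficiently small $\sigma>0$ qualifies. Define the weights

$$y^{(u,v)}_j=\begin{cases}1+\sigma,& j=m+u\text{ or }j>v+1,\\[2pt] 1-\sigma\,\dfrac{g_{v+1}-g_{m+u}-\eta}{g_{m+u}-g_u+\eta},& j=u,\\[6pt] 1,&\text{otherwise.}\end{cases} \tag{8}$$

**Proposition 2.1.** *Under (4) and (7), all weights in (8) lie in $(0,1+\sigma]$. For $d=(u,v)$ and $e=(u',v')$ in $I$,*

$$S_{de}:=\beta_q(\mathbf y^d)-\sum_jy^d_j\,q_{j,\pi^e(j)}=\begin{cases}\sigma\,(g_{v+1}-g_{v'})_+,&u'=u,\\ \sigma\,(g_{v'}-g_{v+1})_+,&u'\ne u.\end{cases} \tag{9}$$

*In particular, $S_{dd}>0$, and $S_{de}S_{ed}=0$ whenever $d\ne e$.*

For example, let $n=8$, $m=2$ and $g_k=k/9$. With the indices in lexicographic order,

$$S=\frac{\sigma}{9}\left(\begin{array}{ccc|ccc}1&0&0&0&0&1\\2&1&0&0&0&0\\3&2&1&0&0&0\\\hline0&0&1&1&0&0\\0&0&0&2&1&0\\0&0&0&3&2&1\end{array}\right).$$

The diagonal blocks are lower triangular, and all other blocks are strictly upper triangular.

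### 2.3. From slacks to formulation size

The next proposition turns a slack matrix into a bound on conic formulations. It does not require exact zeros, which will matter in Section 4.

**Proposition 2.2.** *Suppose that $Y$ has a conic formulation of size $D$. For each $d$ in a finite nonempty index set, let $\mathbf x^d\in Y$, let $c_d>0$, and let $\ell_d$ be an affine function that is nonnegative on $Y$. Then the matrix $M_{de}=c_d\,\ell_e(\mathbf x^d)$ satisfies*

$$(\operatorname{tr}M)^2\le(D+1)\operatorname{tr}(M^2).$$

*If $\inf_Y\ell_e=0$ for every $e$, then $D+1$ can be replaced by $D$.*

For linear formulations, this follows from the trace inequality for nonnegative matrices of Loewy & London (1978) and Johnson (1981). Our proof for cones develops the entrywise product argument of Dietzfelbinger et al. (1996). Related bounds for semidefinite factorizations use zero patterns (Lee & Theis, 2012; Fawzi & Parrilo, 2013) or fidelity (Lee et al., 2017).

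**Theorem 2.3.** *Let $F$, the strictly increasing levels, $m$ and $\eta$ be as in Section 2.2, and let $q$ be given by (5).*

*(a) Every conic formulation of $X(q)$ has size at least $m(n-2m-1)$. For $n\ge4$ and $m=\lfloor n/4\rfloor$, this is at least $(n+1)(n-3)/8$.*

*(b) Every description (3) of $X(q)$ with arbitrary closed convex cones satisfies $\sum_i(\dim K_i)^2\ge m(n-2m-1)$.*

The bound does not depend on $\eta$. Arbitrarily small differences between the marginals can therefore raise the size from order $n\log n$ to order $n^2$. Part (b) shows that adding cones of bounded dimension, such as exponential or power cones, does not change this order.

## 3. Special cases

We now determine how the size depends on the number of variables that need their own marginal. The upper bound combines the sorting network construction of Goemans (2015) with a restricted assignment problem.

**Proposition 3.1.** *If $n-r$ rows of $q$ are positive multiples of one vector, then the epigraph of $\beta_q$ has a linear formulation of size $O(nr+n\log n)$.*

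The reason is that, once the common variables are sorted, the $i$th of them can be assigned a rank between $i$ and $i+r$. Most inequalities in (2) then become unnecessary.

**Theorem 3.2.** *Fix $n\ge4$, strictly increasing levels, and $0\le r\le n$. Among instances in which at least $n-r$ marginals are identical, the worst-case size of the smallest linear formulation of $X(q)$ is $\Theta(nr+n\log n)$. The implied constants are absolute.*

Thus $O(\log n)$ exceptional marginals can be included at no cost in order of magnitude. Beyond that number, each one costs order $n$ inequalities in the worst case.

## 4. Further analysis of the lower bound

The construction uses exact equalities between quantiles. In this section, we show that the bound does not depend on them.

### 4.1. Approximate reformulations

We call $Y$ a *$\delta$-approximation* of $X(q)$ if

$$(1+\delta)^{-1}X(q)\subseteq Y\subseteq X(q).$$

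Such a set is safe, and it overstates the protection term by a factor of at most $1+\delta$.

For $n\ge4$, let $q^*$ be the matrix (5) with

$$g_k=\frac{k}{n+1},\qquad \eta=\frac1{3(n+1)},\qquad m=\lfloor n/4\rfloor.$$

For any strictly increasing levels, this matrix arises from a piecewise linear choice of $F$. As before, $N=m(n-2m-1)$.

**Theorem 4.1.** *For every $\delta\ge0$, every conic formulation of a $\delta$-approximation of $X(q^*)$ has size at least*

$$\frac{N}{1+\delta(n+1)^6}-1.$$

Ellipsoidal constraints have linear approximations of size $O(n\log(1/\delta))$ (Ben-Tal & Nemirovski, 2001). Taking $\delta=(n+1)^{-6}$ shows that the order statistic set admits no general bound of the form $O(n^{2-c}\log^C(1/\delta))$ with $c>0$, even for conic formulations.

A polynomial dependence on $1/\delta$ is attainable. The following result adapts the geometric grouping of ranks used for ordered objectives by Aouad & Segev (2019) and Chakrabarty & Swamy (2019).

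**Proposition 4.2.** *For every $q$, $n\ge2$ and $0<\delta\le1$, there is a matrix $\bar q$ such that $\beta_q\le\beta_{\bar q}\le(1+\delta)\beta_q$ on $\mathbb R^n_+$ and the epigraph of $\beta_{\bar q}$ has a linear formulation of size $O(\delta^{-1}n\log n)$.*

In particular, $X(\bar q)$ is a $\delta$-approximation of $X(q)$.

### 4.2. Estimated quantiles

In applications, $q$ is estimated from data. The next result shows that the hard instances contain a full-dimensional box of quantile matrices.

**Corollary 4.3.** *If $|\hat q_{jk}-q^*_{jk}|\le\frac13(n+1)^{-7}$ for all $j,k$, then every conic formulation of $X(\hat q)$ has size at least $N/2-1$.*

Suppose that independent samples are drawn from the marginals defining $q^*$. The sample quantiles converge to $q^*$ almost surely, so the estimated model also requires quadratic size for all sufficiently large samples.

## 5. Conclusion

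The assignment reformulation of the order statistic uncertainty set has optimal order of size in the worst case. This remains true when second-order and semidefinite cones are allowed, when the marginals are nearly identical, and, for an explicit instance, when an inverse-polynomial error is tolerated. Substantial savings are available when most marginals coincide or when a moderate error is acceptable.

These results concern formulation size. They do not restrict algorithms that generate constraints as needed, and they do not exclude a single matrix inequality of order $O(n)$. We also leave three questions open. The first is the leading constant, which lies between $1/8$ and $1$. The second is the accuracy at which quadratic size becomes necessary, which lies between the orders $n^{-6}$ and $(\log n)/n$. The third is whether a bounded number of distinct marginals can force quadratic size.

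## Appendix A. Proof of Proposition 2.1

Fix $d=(u,v)$, and write $\mathbf y=\mathbf y^d$ and $w=v+1$. Let

$$\tau=\sigma(g_w-g_{m+u}-\eta),\qquad \kappa=\frac{\tau}{g_{m+u}-g_u+\eta},$$

so that $y_u=1-\kappa$. By (4) and (7), $0<\tau\le\sigma\le\eta$. Hence $0<\kappa<1$, which proves the claim about the weights. We also have from (7) that

$$\kappa\,(g_u-g_1+\eta)\le\tau\eta/\sigma\le\eta. \tag{A.1}$$

We construct an optimal dual solution. Define

$$\phi_k=\begin{cases}g_k+\eta-\tau,&k=m+u,\\ g_k+\eta,&m<k\le2m,\ k\ne m+u,\\ g_k+\sigma(g_k-g_w)_+,&\text{otherwise.}\end{cases}$$

Since $\tau\le\eta$ and $w>2m$,

$$\phi_k\ge\max\{g_k,\ g_k+\sigma(g_k-g_w)\},\quad\forall k. \tag{A.2}$$

Set $\theta_j=y_jq_{jj}-\phi_j$ and $f_j(k)=y_jq_{jk}-\theta_j$. Substituting (5) and (8) gives the following table, in which $i\le m$ and $i\ne u$.

| $j$ | $\theta_j$ | $f_j(k)=\phi_k$ at | $f_j(k)$ at all other ranks |
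|---|---|---|---|
| $2m<j\le w$ | $0$ | $k=j$ | $g_k$ |
| $j>w$ | $\sigma g_w$ | $k=j$ | $g_k+\sigma(g_k-g_w)$ |
| $m+i$ | $0$ | $k=m+i$ | $g_k$ |
| $m+u$ | $\sigma g_w$ | $k=m+u$ | $g_k+\sigma(g_k-g_w)$ |
| $i$ | $\eta$ | $k=i,\ m+i$ | $g_k-\eta$ |
| $u$ | $(1-\kappa)(g_u+\eta)-g_u$ | $k=u,\ m+u$ | $g_k-\eta+\kappa(g_u+\eta-g_k)$ |

The equality $f_u(m+u)=\phi_{m+u}$ in the last line follows from

$$f_u(m+u)=g_u+(1-\kappa)(g_{m+u}-g_u+\eta)=g_{m+u}+\eta-\tau.$$

By (A.1), the last entry of the table is at most $g_k$. Thus (A.2) gives $f_j(k)\le\phi_k$ for all $j,k$, with equality when $k=j$. The dual solution is therefore feasible, the identity permutation is optimal, and for every $\pi$,

$$\beta_q(\mathbf y)-\sum_jy_jq_{j,\pi(j)}=\sum_j\big[\phi_{\pi(j)}-f_j(\pi(j))\big]. \tag{A.3}$$

Take $\pi=\pi^{(u',v')}$. Fixed points contribute zero to (A.3). So do the following moves.

- The move $u'\mapsto m+u'$, by the last two lines of the table.
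- The move $2m+1\mapsto u'$, because $f_{2m+1}(u')=g_{u'}=\phi_{u'}$.
- Each move $j\mapsto j-1$. If $j\le w$, both terms equal $g_{j-1}$. If $j>w$, both equal $g_{j-1}+\sigma(g_{j-1}-g_w)$.

Only the move $m+u'\mapsto v'$ remains. It contributes $\sigma(g_{v'}-g_w)_+$ if $u'\ne u$, and $\sigma(g_w-g_{v'})_+$ if $u'=u$. This proves (9), and in particular $S_{dd}=\sigma(g_{v+1}-g_v)>0$.

Suppose that $S_{de}$ and $S_{ed}$ are both positive. If $u\ne u'$, then $v'\ge v+2$ and $v\ge v'+2$, which is impossible. If $u=u'$, then $v'\le v$ and $v\le v'$, so $d=e$. □

## Appendix B. Proof of Proposition 2.2

**Step 1: factorization.** This step is standard (see Gouveia et al., 2013) and is valid for arbitrary closed convex cones.

Let $\mathcal W$ be the set of feasible pairs $(\mathbf x,\mathbf w)$ in (3), and choose a point $\mathbf z_0$ in its relative interior. Let $K_i'$ be the face of $K_i$ that contains the $i$th component of $L(\mathbf z_0)$ in its relative interior, and let $K'=\prod_iK_i'$. Every point of $\mathcal W$ lies on a segment in $\mathcal W$ that has $\mathbf z_0$ in its relative interior. Hence $L(\mathcal W)\subseteq K'$, and

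$$\mathcal W=\{\mathbf z\in\operatorname{aff}\mathcal W:L(\mathbf z)\in K'\}.$$

This system is strictly feasible within the span of $K'$. By conic duality, for each $e$ there is a vector $\mathbf b_e$ in the dual cone of $K'$, taken within that span, such that

$$\ell_e(\mathbf x)=\mu_e+\langle L(\mathbf x,\mathbf w),\mathbf b_e\rangle\quad\text{on }\mathcal W,\qquad \mu_e=\inf_Y\ell_e\ge0.$$

Choose $(\mathbf x^d,\mathbf w^d)\in\mathcal W$ and let $\mathbf a_d=c_dL(\mathbf x^d,\mathbf w^d)\in K'$. Then

$$M_{de}=c_d\mu_e+\langle\mathbf a_d,\mathbf b_e\rangle. \tag{B.1}$$

For the three types of cones in a conic formulation, every nonzero face is isometric to a cone of one of these types and is self-dual in its span. The term $c_d\mu_e$ requires one more factor $\mathbb R_+$, unless all $\mu_e$ vanish.

It therefore suffices to prove the following. If $M_{de}=\langle\mathbf a_d,\mathbf b_e\rangle$, with all vectors in a product of such cones of total dimension $D'$, then $(\operatorname{tr}M)^2\le D'\operatorname{tr}(M^2)$.

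**Step 2: representation by matrices.** We map the span of each factor isometrically onto a space $V$ of real symmetric matrices, so that the cone is mapped to positive semidefinite matrices and the following property holds:

($*$) For $A,B\in V$, every element of the algebra generated by $A$, $B$ and the identity has its symmetric part in $V$.

For $\mathbb R_+$ and semidefinite cones, the identity map does this.

For the cone $\{(t,\mathbf z):\|\mathbf z\|\le t\}$, choose traceless real symmetric matrices $\Gamma_i$, of some order $s$, that square to the identity and pairwise anticommute. One choice is

$$\Gamma_i=\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(i-1)}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes\mathrm{Id}.$$

Write $\Gamma(\mathbf z)=\sum_iz_i\Gamma_i$, so that $\Gamma(\mathbf z)\Gamma(\mathbf z')+\Gamma(\mathbf z')\Gamma(\mathbf z)=2\langle\mathbf z,\mathbf z'\rangle\,\mathrm{Id}$. The map $(t,\mathbf z)\mapsto s^{-1/2}(t\,\mathrm{Id}+\Gamma(\mathbf z))$ preserves inner products and sends the cone to positive semidefinite matrices. The algebra in ($*$) is spanned by $\mathrm{Id}$, $\Gamma(\mathbf z)$, $\Gamma(\mathbf z')$ and $\Gamma(\mathbf z)\Gamma(\mathbf z')$. The last of these has symmetric part $\langle\mathbf z,\mathbf z'\rangle\,\mathrm{Id}$, so ($*$) holds.

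Taking direct sums, we obtain a space $V$ of dimension $D'$ with property ($*$), and positive semidefinite matrices $A_d,B_e\in V$ with

$$M_{de}=\operatorname{tr}(A_dB_e)=\|B_e^{1/2}A_d^{1/2}\|_F^2.$$

**Step 3: counting positive eigenvalues.** Define

$$C_d=B_d^{1/2}A_d^{1/2},\qquad P_d=(C_d^{\top}C_d)^{1/2},\qquad O_d=P_d^{\dagger}C_d^{\top},\qquad T_d=A_d^{1/2}O_dB_d^{1/2},$$

where $\dagger$ denotes the pseudoinverse. Then $O_dC_d=P_d$. Also, $O_dO_d^\top$ is an orthogonal projection, so $O_d$ has operator norm at most one.

The square root and the pseudoinverse of a positive semidefinite matrix are polynomials in that matrix. Hence $T_d$ belongs to the algebra generated by $A_d$, $B_d$ and the identity. By ($*$), its symmetric part $T_d^+$ lies in $V$.

Consider the symmetric matrix $G_{de}=\operatorname{tr}(T_dT_e)$. Its diagonal entries are

$$G_{dd}=\operatorname{tr}\big((O_dC_d)^2\big)=\operatorname{tr}(P_d^2)=M_{dd}.$$

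The Cauchy–Schwarz inequality gives

$$|G_{de}|=\Big|\operatorname{tr}\big[(O_dB_d^{1/2}A_e^{1/2})(O_eB_e^{1/2}A_d^{1/2})\big]\Big|\le\sqrt{M_{ed}M_{de}}.$$

Thus $\operatorname{tr}G=\operatorname{tr}M$ and $\|G\|_F^2\le\operatorname{tr}(M^2)$.

Let $T_d^-$ be the skew-symmetric part of $T_d$. With the Frobenius inner product,

$$G_{de}=\langle T_d^+,T_e^+\rangle-\langle T_d^-,T_e^-\rangle.$$

So $G$ is a Gram matrix of rank at most $D'$ minus a positive semidefinite matrix. It has at most $D'$ positive eigenvalues, and their sum is at most $\sqrt{D'}\,\|G\|_F$. Therefore

$$0\le\operatorname{tr}M=\operatorname{tr}G\le\sqrt{D'\operatorname{tr}(M^2)}.\qquad\square$$

## Appendix C. Proof of Theorem 2.3

For $d,e\in I$, let

$$\mathbf x^d=\frac{\mathbf y^d}{\beta_q(\mathbf y^d)},\qquad \ell_e(\mathbf x)=1-\sum_jx_jq_{j,\pi^e(j)},\qquad c_d=\frac{\beta_q(\mathbf y^d)}{S_{dd}}. \tag{C.1}$$

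Then $\mathbf x^d\in X(q)$, each $\ell_e$ is nonnegative on $X(q)$, and $M_{de}=c_d\ell_e(\mathbf x^d)=S_{de}/S_{dd}$. Letting $\sigma\to0$ in (9) shows that every $\pi^e$ is optimal for the all-ones vector $\mathbf 1$. Hence every $\ell_e$ vanishes at the point $\mathbf 1/\beta_q(\mathbf 1)$ of $X(q)$.

(a) By Proposition 2.1, $\operatorname{tr}M=\operatorname{tr}(M^2)=N$. Proposition 2.2 gives $D\ge N$. For $m=\lfloor n/4\rfloor$, we have $|n-1-4m|\le2$, so

$$N=\frac{(n-1)^2-(n-1-4m)^2}{8}\ge\frac{(n+1)(n-3)}8.$$

(b) Since all $\mu_e$ vanish, (B.1) gives $M=\sum_iM^i$, where $M^i$ is entrywise nonnegative and has rank at most $\dim K_i$. The entrywise product of $M^i$ and its transpose has rank at most $(\dim K_i)^2$. This product is diagonal, because $M^i_{de}M^i_{ed}\le M_{de}M_{ed}=0$ for $d\ne e$. Hence $M^i$ has at most $(\dim K_i)^2$ positive diagonal entries. Each of the $N$ diagonal entries is positive in some $M^i$, and the bound follows. □

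## Appendix D. Proof of Proposition 3.1

Let $n'=n-r$. After relabeling and rescaling the coordinates of $\mathbf y$, the first $n'$ rows of $q$ are equal. Write $\mathbf y=(\mathbf y',\mathbf y'')$ accordingly. The function $\beta_q$ is convex, and it is symmetric in the coordinates of $\mathbf y'$.

Call $(j,k)$ *allowed* if $j>n'$, or if $j\le k\le j+r$. There are $n'(r+1)+rn$ allowed pairs. Suppose that $s_1\le\dots\le s_{n'}$. By the rearrangement inequality, some optimal permutation for $(\mathbf s,\mathbf y'')$ is increasing on $\{1,\dots,n'\}$, and such a permutation uses only allowed pairs. By bipartite matching duality, $\beta_q(\mathbf s,\mathbf y'')\le t$ is therefore equivalent to (2), written for $(\mathbf s,\mathbf y'')$ and restricted to allowed pairs.

Take a sorting network on $n'$ inputs with $O(n\log n)$ comparators (Ajtai et al., 1983). Give it the input $\mathbf y'$ and call its output $\mathbf s$. For each comparator, with inputs $\alpha,\alpha'$ and outputs $\lambda,\lambda'$, impose

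$$\lambda+\lambda'=\alpha+\alpha',\qquad \lambda'\ge\alpha,\qquad \lambda'\ge\alpha'.$$

Add $\mathbf y\ge0$, the inequalities $s_1\le\dots\le s_{n'}$, and the restricted system (2). The total size is $O(nr+n\log n)$.

If $\beta_q(\mathbf y)\le t$, then running the network with $\lambda=\min(\alpha,\alpha')$ and $\lambda'=\max(\alpha,\alpha')$ gives a feasible solution.

Conversely, in any feasible solution, $(\alpha,\alpha')$ is a convex combination of $(\lambda,\lambda')$ and $(\lambda',\lambda)$. By convexity and symmetry, the value of $\beta_q$ cannot decrease across a comparator. Hence $\beta_q(\mathbf y)\le\beta_q(\mathbf s,\mathbf y'')\le t$. □

## Appendix E. Proof of Theorem 3.2

The upper bound follows from Proposition 3.1 with $t=1$.

For the lower bound, let $m=\min\{\lfloor r/2\rfloor,\lfloor n/4\rfloor\}$. Use the instance (5), or identical marginals if $m=0$. It has at most $2m\le r$ exceptional marginals. If $r\ge2$, Theorem 2.3 gives

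$$D\ge m(n/2-1)=\Omega(nr).$$

It remains to show that $D=\Omega(n\log n)$, which also covers $r\le1$. We use the face counting argument of Goemans (2015). Add the equations $x_1=\dots=x_{2m}=0$ to the formulation. The resulting polytope is

$$\Big\{\mathbf z\in\mathbb R_+^{n-2m}:\sum_ig_{2m+i}\,z_{(i)}\le1\Big\},$$

where $z_{(i)}$ is the $i$th smallest coordinate. The weights are positive and distinct, so each of the $(n-2m)!$ orderings defines a different facet.

Distinct facets have distinct faces as preimages in the formulation, and a polyhedron with $D$ inequalities has at most $2^D$ nonempty faces. Since $n-2m\ge n/2$, we obtain $D\ge\log_2((n-2m)!)=\Omega(n\log n)$. □

## Appendix F. Proof of Theorem 4.1

We have $N\le(n+1)^2/8$. If $\delta>(n+1)^{-4}$, the claimed bound is negative, so assume that $\delta\le(n+1)^{-4}$.

Let $h=1/(n+1)$ and $\sigma=\eta=h/3$. Condition (7) holds because $g_u-g_1<mh=g_{m+u}-g_u$. By Proposition 2.1, the matrix $R=S/(\sigma h)$ has unit diagonal and entries in $[0,n]$, and $R_{de}R_{ed}=0$ for $d\ne e$.

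Let $Y$ be a $\delta$-approximation with a conic formulation of size $D$. Take $\ell_e$ from (C.1), and set

$$\mathbf x^d=\frac{\mathbf y^d}{(1+\delta)\beta_{q^*}(\mathbf y^d)}\in Y,\qquad c_d=\frac{(1+\delta)\beta_{q^*}(\mathbf y^d)}{\sigma h}.$$

Each $\ell_e$ is nonnegative on $Y$, and

$$M_{de}=c_d\ell_e(\mathbf x^d)=R_{de}+\frac{\delta\,\beta_{q^*}(\mathbf y^d)}{\sigma h}.$$

Since $\beta_{q^*}(\mathbf y^d)\le(1+\sigma)n\le n+1$, the last term lies between $0$ and $\zeta=3\delta(n+1)^3\le1$. Consequently $\operatorname{tr}M\ge N$, and

$$\operatorname{tr}(M^2)\le N+N^2(2n\zeta+\zeta^2)\le N\big(1+2(n+1)\zeta N\big)\le N\big(1+\delta(n+1)^6\big).$$

Proposition 2.2 now gives $D+1\ge N/(1+\delta(n+1)^6)$. □

## Appendix G. Proof of Proposition 4.2

Let $\rho=1+\delta$, and count ranks from the top, so that rank $k$ has *position* $n+1-k$. Group the positions by the intervals $[\rho^l,\rho^{l+1})$, $l=0,1,\dots$. Let $\bar\imath$ be the smallest position in the group of $i$. Then $i/\rho<\bar\imath\le i$. Define

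$$\bar q_{j,n+1-i}=q_{j,n+1-\bar\imath}.$$

The rows of $q$ are nondecreasing, so $\bar q\ge q$ and $\beta_{\bar q}\ge\beta_q$ on $\mathbb R^n_+$.

For the other inequality, fix $\mathbf y\ge0$. Suppose that an optimal assignment for $\bar q$ gives position $i_j$ to variable $j$. Let $W_{jp}$ be the length of

$$\big((i_j-1)/\rho,\ i_j/\rho\big]\cap(p-1,p].$$

Every row of $W$ sums to $1/\rho$, and every column sums to at most one. Moreover, $W_{jp}>0$ implies $p-1<i_j/\rho<\bar\imath_j$, and hence $p\le\bar\imath_j$. The matrix $W$ is entrywise at most some doubly stochastic matrix. It follows that

$$\beta_q(\mathbf y)\ge\sum_{j,p}W_{jp}\,y_j\,q_{j,n+1-p}\ge\frac1\rho\sum_jy_j\,q_{j,n+1-\bar\imath_j}=\frac{\beta_{\bar q}(\mathbf y)}{\rho}.$$

There are at most $1+\ln n/\ln\rho=O(\delta^{-1}\log n)$ groups. Within a group, the columns of $\bar q$ are equal, so we may replace their dual variables $\phi_k$ in (2) by their minimum. Each group then needs only $n$ inequalities. □

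## Appendix H. Proof of Corollary 4.3

Let $\xi=\frac13(n+1)^{-6}$. Every entry of $q^*$ is at least $1/(n+1)$, so $(1-\xi)q^*\le\hat q\le(1+\xi)q^*$. Therefore

$$\frac{1-\xi}{1+\xi}\,X(q^*)\subseteq(1-\xi)X(\hat q)\subseteq X(q^*).$$

Since $(1+\xi)/(1-\xi)\le1+3\xi$, the middle set is an $(n+1)^{-6}$-approximation of $X(q^*)$. Scaling does not change the size of a formulation, so Theorem 4.1 gives the result. □

## References

Ajtai, M., Komlós, J., & Szemerédi, E. (1983). Sorting in $c\log n$ parallel steps. *Combinatorica, 3*(1), 1–19.

Aouad, A., & Segev, D. (2019). The ordered $k$-median problem: Surrogate models and approximation algorithms. *Mathematical Programming, 177*, 55–83.

Ben-Tal, A., & Nemirovski, A. (2001). On polyhedral approximations of the second-order cone. *Mathematics of Operations Research, 26*(2), 193–205.

Bertsimas, D., & Sim, M. (2004). The price of robustness. *Operations Research, 52*(1), 35–53.

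Braun, G., Fiorini, S., Pokutta, S., & Steurer, D. (2015). Approximation limits of linear programs (beyond hierarchies). *Mathematics of Operations Research, 40*(3), 756–772.

Chakrabarty, D., & Swamy, C. (2019). Approximation algorithms for minimum norm and ordered optimization problems. *Proceedings of the 51st ACM Symposium on Theory of Computing*, 126–137.

Chassein, A., & Goerigk, M. (2015). Alternative formulations for the ordered weighted averaging objective. *Information Processing Letters, 115*(6–8), 604–608.

Dietzfelbinger, M., Hromkovič, J., & Schnitger, G. (1996). A comparison of two lower-bound methods for communication complexity. *Theoretical Computer Science, 168*(1), 39–51.

Fawzi, H., & Parrilo, P. A. (2013). Exponential lower bounds on fixed-size psd rank and semidefinite extension complexity. arXiv:1311.2571.

Fiorini, S., Kaibel, V., Pashkovich, K., & Theis, D. O. (2013). Combinatorial bounds on nonnegative rank and extended formulations. *Discrete Mathematics, 313*(1), 67–83.

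Friesen, M., Hamed, A., Lee, T., & Theis, D. O. (2015). Fooling-sets and rank. *European Journal of Combinatorics, 48*, 143–153.

Goemans, M. X. (2015). Smallest compact formulation for the permutahedron. *Mathematical Programming, 153*(1), 5–11.

Gouveia, J., Parrilo, P. A., & Thomas, R. R. (2013). Lifts of convex sets and cone factorizations. *Mathematics of Operations Research, 38*(2), 248–264.

Johnson, C. R. (1981). Row stochastic matrices similar to doubly stochastic matrices. *Linear and Multilinear Algebra, 10*, 113–130.

Lee, T., & Theis, D. O. (2012). Support-based lower bounds for the positive semidefinite rank of nonnegative matrices. arXiv:1203.3961.

Lee, T., Wei, Z., & de Wolf, R. (2017). Some upper and lower bounds on PSD-rank. *Mathematical Programming, 162*, 495–521.

Loewy, R., & London, D. (1978). A note on an inverse problem for nonnegative matrices. *Linear and Multilinear Algebra, 6*, 83–90.

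Pashkovich, K. (2014). Tight lower bounds on the sizes of symmetric extensions of permutahedra and similar results. *Mathematics of Operations Research, 39*(4), 1330–1339.

Yannakakis, M. (1991). Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences, 43*(3), 441–466.

Zhang, P., & Gupta, D. (2023). Robust optimization with order statistic uncertainty set. *European Journal of Operational Research*. doi:10.1016/j.ejor.2023.05.024.
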